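# Error Floors and Replica Symmetry Breaking at Low Embedding Rate in a Hybrid Watermarking Model with a Mismatched Image Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether lowering the embedding rate $\beta$ always repairs a wrong image prior in the blind spread-spectrum watermarking model, which decodes a binary message and restores a binary image under Gaussian noise. For the infinite-range Ising prior we prove that it does. If the absolute magnetization of the host tends to a limit below one, the message bit error rate is exponentially small in $1/\beta$, uniformly in the assumed smoothness $\alpha$. This prior is a borderline case: among the priors $\exp(N\alpha|r|^p/p)$, where $r$ is the magnetization and $p\ge1$, the property holds exactly for $p\ge2$. For each $p<2$, and for the nearest-neighbor Ising prior on regular graphs of fixed degree, we exhibit parameters with matched noise at which the error rate stays positive as $\beta\to0$. For every prior with bounded single-pixel odds, we prove that such an error floor forces replica symmetry breaking, in the sense of a non-concentrated message overlap, at all sufficiently small rates. The same argument proves replica symmetry breaking for the infinite-range prior at each small rate, when the matched noise is exponentially small in $1/\beta$ and $\alpha$ is large.

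## 1. INTRODUCTION

A blind watermark decoder must separate a message from an unknown host image. Kawamura et al. [1] modeled this task by coupling multiuser detection in code-division multiple access (CDMA) [2] to Bayesian image restoration [3]. They treated the infinite-range Ising prior by the replica method and the two-dimensional Ising prior by simulation. With matched hyperparameters, they found the two similarly effective. Uezu, Hayashi, and Kawamura [4] then derived the de Almeida–Thouless (AT) condition [5] for the infinite-range prior. They found numerically that overestimating the smoothness of the image can destabilize the replica symmetric (RS) solution. The instability that they display is at embedding rate $\beta=1$.

The natural remedy is to spend more pixels on each message bit. However, the saddle-point equation of Ref. 4 for the signal acting on a message bit,

$$
\widehat m=\frac{1}{\beta(\sigma^2+1-q)}\left(1-\frac{1-Q}{\sigma^2+1-q}\right),\tag{1}
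$$

contains a negative term contributed by the image. Here $q$ and $Q$ are the message and image overlaps, and $\sigma^2$ is the assumed noise variance. A small $\beta$ helps only if the bracket is positive. The negative term has a simple meaning. Wrong message bits add noise to the residual image, and added noise can make an image easier to reconcile with a wrong prior. We therefore ask whether the decoder can sacrifice a fixed fraction of the message in this way, however small $\beta$ is.

In finite dimensions, a misspecified posterior concentrates on the maximizers of the expected log-likelihood [6], and for a nonconvex loss these can miss the true parameter [7]. Replica calculations predict replica symmetry breaking (RSB) for mismatched CDMA [8] and for unrealizable learning rules [9]. Rigorous results on mismatch include log-concave regression [10] and rank-one matrix estimation [11]. Variational formulas for the free energy of Ising perceptrons have recently been proved [12,13]. They assume Gaussian patterns and a weight that factorizes over the observations, so they do not cover a lattice image prior. To our knowledge, the question above has not been studied, and RSB has not been proved in the hybrid model.

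We obtain three results, all without the replica trick.

1. The infinite-range prior has no error floor for any hyperparameters, provided the limiting absolute magnetization of the host is below one (Theorem 1).
2. Replacing the square in this prior by any power $p\in[1,2)$, or the complete graph by a regular graph of fixed degree, creates an error floor at suitable parameters (Theorems 2 and 3).
3. For every prior with bounded single-pixel odds, an error rate above a constant multiple of $\beta^{1/4}$ implies RSB (Theorem 4). The proof also gives RSB in the model of Ref. 4 at low rate, very low noise, and strong mismatch (Theorem 5).

The paper is organized as follows. Section 2 defines the model, and Sect. 3 introduces a potential that governs low rates. Sections 4, 5, and 6 establish the three results, and Sect. 7 concludes. The technical estimates are proved in the Appendices.

## 2. FORMULATION

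The host is $\boldsymbol f\in\{\pm1\}^N$ and the message is $\boldsymbol s\in\{\pm1\}^K$, where $K=\lfloor\beta N\rfloor$ and $0<\beta\le1$. The receiver observes

$$
\widetilde{\boldsymbol f}=\boldsymbol f+\frac1{\sqrt K}\sum_{k=1}^K s_k\boldsymbol\xi_k+\sigma_0\boldsymbol\eta .
$$

The spreading codes $\xi_k^\mu$ are independent uniform signs, known to the receiver. The $\eta_\mu$ are independent standard Gaussians, and $\sigma_0>0$. Absorbing $s_k$ into $\boldsymbol\xi_k$, we set $\boldsymbol s=\boldsymbol 1$.

The decoder assumes a noise variance $T\equiv\sigma^2>0$, a uniform message, and an image prior $P(\boldsymbol g)$, which we leave unnormalized. For a candidate message $\boldsymbol x$ and image $\boldsymbol g$, put

$$
\boldsymbol D(\boldsymbol x)=\frac1{\sqrt K}\sum_k(1-x_k)\boldsymbol\xi_k,\qquad
\boldsymbol v=\boldsymbol f+\sigma_0\boldsymbol\eta+\boldsymbol D(\boldsymbol x),\qquad
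\boldsymbol u=\boldsymbol v-\boldsymbol g .
$$

The posterior weight of $(\boldsymbol x,\boldsymbol g)$ is proportional to $P(\boldsymbol g)e^{-|\boldsymbol u|^2/2T}$. We write $\langle\cdot\rangle$ for the average over independent posterior samples $(\boldsymbol x^a,\boldsymbol g^a)$, and $\mathbb E$ for the quenched average.

With $r(\boldsymbol g)=N^{-1}\sum_\mu g_\mu$, our main examples are

$$
P_p(\boldsymbol g)=\exp\Big[\frac{N\alpha}{p}|r(\boldsymbol g)|^p\Big],\qquad
P_{\rm nn}(\boldsymbol g)=\exp\Big[\frac\alpha d\sum_{\{\mu,\mu'\}}g_\mu g_{\mu'}\Big],
$$

where $p\ge1$, $\alpha\ge0$, and the last sum runs over the edges of a $d$-regular graph. The prior of Ref. 4 is $P_2$. A prior has *bounded odds* if flipping one pixel changes $\ln P$ by at most a constant $\Lambda$ independent of $N$. Both examples have $\Lambda=2\alpha$.

The host is a deterministic sequence in $N$. The theorems pass to random hosts whose hypotheses hold in probability, by conditioning along almost surely convergent subsequences. For the hosts of Ref. 4, drawn from $P_2$ with parameter $\alpha_0$, we have $|r(\boldsymbol f)|\to r_0$, the largest root of $r_0=\tanh\alpha_0r_0$.

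We define

$$
e_k=\frac{1-x_k}2,\quad \varepsilon=\frac1K\sum_ke_k,\quad
m_a=\frac1K\sum_kx^a_k,\quad q_{ab}=\frac{\boldsymbol x^a\cdot\boldsymbol x^b}{K},\quad V=1-q_{12},
$$

and abbreviate $\bar e_k=\langle e_k\rangle$ and $\bar\varepsilon=\langle\varepsilon\rangle$. Let $\mathrm{BER}$ be the expected fraction of wrong bits in the estimate $\mathrm{sgn}\langle x_k\rangle$. The error indicator of bit $k$ differs from $\bar e_k$ by $\min(\bar e_k,1-\bar e_k)$, and $\langle V\rangle=4K^{-1}\sum_k\bar e_k(1-\bar e_k)$. Hence

$$
\mathrm{BER}\le2\,\mathbb E\bar\varepsilon,\qquad |\mathrm{BER}-\mathbb E\bar\varepsilon|\le\tfrac12\mathbb E\langle V\rangle .\tag{2}
$$

We say that *replica symmetry is broken* if the overlap fluctuates at fixed disorder:

$$
\liminf_{N\to\infty}\mathbb E\big\langle(q_{12}-\langle q_{12}\rangle)^2\big\rangle>0 .\tag{3}
$$

The limit $N\to\infty$ is always taken first, with all parameters fixed. An event holds *typically* if its probability under $\mathbb E\langle\cdot\rangle$ tends to one. The symbols $C$ and $c$ without subscripts denote positive absolute constants. The standard bound $\|\xi\|_{\rm op}\le C\sqrt N$, valid with probability tending to one [14], shows that typically

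$$
\max_{\boldsymbol x,\boldsymbol g}|\boldsymbol u|\le U\sqrt N,\qquad U=C(1+\sigma_0).\tag{4}
$$

## 3. LOW-RATE POTENTIAL

A message with error fraction $\varepsilon$ adds noise of variance $t=4\varepsilon$ to each pixel. Accordingly, for $0\le t\le4$ we define

$$
\Psi(\boldsymbol v)=T\ln\sum_{\boldsymbol g}P(\boldsymbol g)e^{\boldsymbol v\cdot\boldsymbol g/T},\qquad
\Phi_N(t)=\frac1N\mathbb E\,\Psi(\boldsymbol f+\tau_t\boldsymbol W)-\frac t2,
$$

where $\tau_t=\sqrt{\sigma_0^2+t}$ and $\boldsymbol W$ is a standard Gaussian vector. The posterior nearly maximizes this potential.

**Lemma 1.** *For any priors, any hosts, and any $\delta>0$, typically*

$$
\Phi_N(4\varepsilon)\ge\max_t\Phi_N(t)-C\varepsilon\sqrt{(1+\sigma_0^2)\beta\ln(e/\varepsilon)}-T\beta\varepsilon\ln(e/\varepsilon)-\delta .
$$

The proof is in Appendix A. The two error terms vanish at $\varepsilon=0$ and tend to zero with $\beta$, uniformly in $\varepsilon$.

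Since $|\partial_\mu\Psi|\le1$, the first term of $\Phi_N$ is $\sqrt{2/\pi}$-Lipschitz in $\tau_t$. Thus the functions $\Phi_N$ are equicontinuous. With $t_0=\max(2/\pi-\sigma_0^2,0)$, we also obtain

$$
\Phi_N(t)-\Phi_N(0)\le\sqrt{2t/\pi},\qquad
\Phi_N(t)-\Phi_N(t_0)\le-\tfrac12(\tau_t-\tau_{t_0})^2\quad(t\ge t_0).\tag{5}
$$

Because $t_0<1$, Lemma 1 implies that

$$
\varepsilon\le\tfrac14\quad\text{typically, if }\beta\le\beta_0(\sigma,\sigma_0).\tag{6}
$$

When $\sigma,\sigma_0\le1$, we may take $\beta_0$ to be an absolute constant.

We next evaluate the potential for $P_p$ when $|r(\boldsymbol f)|\to r_0$. By global spin reversal we may assume $r(\boldsymbol f)\to r_0$. Put $a=\alpha T$ and $\nu_\pm=(1\pm r_0)/2$. For $|r|\le1$,

$$
\frac ap|r|^p=\max_{|b|\le a}\,[\,br-J(|b|)\,],\qquad J(b)=\frac{p-1}{p}\,a\Big(\frac ba\Big)^{p/(p-1)},
$$

with $J=0$ if $p=1$ or $a=0$. As $r(\boldsymbol g)$ takes $N+1$ values,

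$$
\Psi(\boldsymbol v)=\max_{|b|\le a}\Big[\sum_\mu T\ln2\cosh\frac{b+v_\mu}{T}-NJ(|b|)\Big]+O(\ln N).
$$

We have $T\ln2\cosh(y/T)=\mathbb E|y+TZ|$, where $Z$ has density $\frac12\operatorname{sech}^2$. The law of large numbers holds uniformly in $b$ by the Lipschitz property. It gives, uniformly in $t$,

$$
\Phi_N(t)\to\Phi(t)=\max_{0\le b\le a}\,[F_t(b)-J(b)]-\frac t2,\tag{7}
$$

$$
F_t(b)=\nu_+\mathbb E|b+1+Y|+\nu_-\mathbb E|b-1+Y|,\qquad Y=\tau_tW+TZ,
$$

with $W$ and $Z$ independent. Negative $b$ is discarded because $\nu_+\ge\nu_-$ implies $F_t(b)\ge F_t(-b)$ for $b\ge0$.

The heat equation gives $\partial_tF_t=F_t''/2$. Hence $\Phi$ is Lipschitz, and wherever it is differentiable, any maximizer $b$ satisfies

$$
\Phi'(t)=\tfrac12\big(F_t''(b)-1\big).\tag{8}
$$

For $p=2$, the quantity $1-F_t''$ is the bracket of Eq. (1) at $q=1$.

## 4. ROBUSTNESS OF THE INFINITE-RANGE PRIOR

**Theorem 1.** *Suppose that $|r(\boldsymbol f)|\to r_0<1$. There is $c_0>0$, depending only on $r_0$, such that for the prior $P_p$ with any $p\ge2$ and $\alpha\ge0$, and for all $\sigma,\sigma_0>0$ and $0<\beta\le1$,*

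$$
\limsup_{N\to\infty}\mathrm{BER}\le6\exp\Big[-\frac{c_0}{\beta(1+\sigma_0^2+\sigma^2)}\Big].
$$

At low noise, $F_t''(b)$ is very large near $b=1$, where the field of the prior cancels the evidence at the minority pixels. We show that a self-consistent field never settles where $F''_t\ge1$.

Let $M(y)=\mathbb E\,\mathrm{sgn}(y+Y)$. Dropping the index $t$, we have

$$
F'(b)=\nu_+M(1+b)-\nu_-M(1-b),\qquad F''(b)=\nu_+M'(1+b)+\nu_-M'(1-b).
$$

The density $M'/2$ of $Y$ is a convolution of even log-concave densities, so it satisfies the hypothesis of the next lemma.

**Lemma 2.** *Let the density of $Y$ be positive, continuous, even, and nonincreasing on $[0,\infty)$. If $b\ge0$ and $bF''(b)\le F'(b)$, then $F''(b)<1$.*

*Proof.* For $y>0$ we have $yM'(y)\le M(y)<1$. If $b\ge1$, then $F''\le F'<1$. If $b\le r_0$, then

$$
F''<\frac{\nu_+}{1+b}+\frac{\nu_-}{1-b}=\frac{1-r_0b}{1-b^2}\le1 .
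$$

If $r_0<b<1$, the terms containing $\nu_-$ in $F'+(1-b)F''$ have a nonpositive sum. Therefore

$$
F''\le F'+(1-b)F''\le\nu_+M(1+b)\Big(1+\frac{1-b}{1+b}\Big)<\frac{1+r_0}{1+b}<1 .\qquad\square
$$

*Proof of Theorem 1.* A positive maximizer in Eq. (7) is interior, since $J'(a)=1>F'(a)$. It satisfies $F'=J'$ and $F''\le J''$, that is,

$$
b=aF'(b)^{p-1},\qquad (p-1)\,bF''(b)\le F'(b).\tag{9}
$$

Thus Lemma 2 applies when $p\ge2$. It also applies at $b=0$, since $F'(0)\ge0$. Hence $F''<1$ at every maximizer.

We claim that in fact $F''\le1-\gamma$ for some $\gamma=\gamma(r_0)>0$. Otherwise there is a sequence of parameters $(p,a,\tau_t,T)$ and maximizers $b$ along which $F''(b)\to1$. Then $b$ is bounded by Eq. (9). The pair $(\tau_t,T)$ is bounded because $M'\le C/\max(\tau_t,T)$. We pass to a subsequence on which both converge.

If the limit of $(\tau_t,T)$ is not $(0,0)$, the densities converge uniformly by Fourier inversion. The limit satisfies $bF''\le F'$ and $F''=1$, contrary to Lemma 2.

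If $(\tau_t,T)\to(0,0)$, then $M'\to0$ uniformly away from the origin, so $b\to1$. Equation (9) now forces $p\to2$, $F'(b)\to1$, and $a\to1$. Consequently $F-J$ converges locally uniformly to a function that equals $1+r_0b-b^2/2$ on $[0,1]$. This function is strictly larger at $r_0$ than at $1$, which contradicts the maximality of $b$. The claim follows.

By Eq. (8), $\Phi(4\varepsilon)\le\Phi(0)-2\gamma\varepsilon$. With $y=\beta(1+\sigma_0^2+T)\ln(e/\varepsilon)$, Lemma 1 shows that for every $\delta>0$, typically

$$
2\gamma\varepsilon\le(C\sqrt y+y)\varepsilon+\delta .
$$

Choose $c_0$ with $C\sqrt{c_0}+c_0\le\gamma$, and put $\varepsilon_0=\exp[1-c_0/(\beta(1+\sigma_0^2+T))]$. If $\varepsilon\ge\varepsilon_0$, then $y\le c_0$, and the inequality fails for $\delta<\gamma\varepsilon_0$. Hence $\varepsilon<\varepsilon_0$ typically, and Eq. (2) completes the proof. $\square$

## 5. ERROR FLOORS

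### 5.1 Height of the floor

**Theorem 2.** *Let the prior have bounded odds, and fix $\sigma,\sigma_0>0$.*

*(a) We have $\lim_{\beta\to0}\limsup_N\mathbb E\langle V\rangle=0$.*

*(b) Suppose that $\Phi_N-\Phi_N(0)$ converges, and let $t_-$ and $t_+$ be the smallest and largest maximizers of the limit. As $N\to\infty$ and then $\beta\to0$, all limit points of $\mathrm{BER}$ lie in $[t_-/4,t_+/4]$. Moreover, $t_+\le t_0$.*

*(c) Suppose that for some $G>0$ and all large $N$,*

$$
\max_t\Phi_N(t)-\Phi_N(0)\ge G .\tag{10}
$$

*Then $\liminf_N\mathrm{BER}\ge G^2/3$ for all $\beta\le\beta_1(G,\Lambda,\sigma,\sigma_0)$.*

*Proof.* Part (a) is proved in Appendix B, with a rate depending only on $\Lambda,\sigma,\sigma_0$. By (a) and Eq. (2), it suffices to locate $\varepsilon$ for a posterior sample. Part (b) follows from Lemma 1, equicontinuity, and Eq. (5). Under Eq. (10), Lemma 1 and Eq. (5) show that for small $\beta$, typically $\sqrt{8\varepsilon/\pi}\ge0.95\,G$. This gives $\varepsilon\ge0.35\,G^2$ and proves (c). $\square$

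By part (a), a decoder with an error floor is almost certain of nearly all its bits, including the wrong ones. By part (b), the floor never exceeds $1/(2\pi)$, and it disappears when $\sigma_0^2\ge2/\pi$.

### 5.2 Priors that have a floor

We call a pixel *isolated* if its host value is $-1$ and all its neighbors have the value $+1$.

**Theorem 3.** *Condition (10) holds for some $G>0$ in each of the following cases.*

*(a) The prior is $P_p$ with $1\le p<2$, the limit $r_0<1$ is sufficiently close to one, and $\sigma=\sigma_0$ and $\alpha$ are suitably chosen.*

*(b) The prior is $P_{\rm nn}$, the host has at least $\iota N$ isolated pixels, and*

$$
\sigma_0+\sigma^2+|\alpha\sigma^2-1|<\iota^2/\pi .
$$

*Proof.* (a) Choose $\chi>1$ with $(p-1)\chi<1$, and set $\sigma=\sigma_0=\sqrt{2/\pi}\,\nu_-/\chi$. At $t=0$ we have $Y=\sigma(W+\sigma Z)$. As $r_0\to1$, it follows that $\nu_-M'(0)\to\chi$, $M(1)\to1$, and $M'(1)\to0$. Hence

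$$
F_0''(1)\to\chi,\qquad \sup_{b\ge0}F_0''(b)\to\chi,\qquad \inf_{b\ge0}F_0'(b)=r_0M(1)\to1 .
$$

Choose $\alpha$ so that $a=F_0'(1)^{1-p}$. Since $F_0'(0)>0$, every maximizer in Eq. (7) is positive and solves $b=aF_0'(b)^{p-1}$. This includes $p=1$, where $b=a$. For $r_0$ near one, the slope of the right-hand side is uniformly below one, because its supremum tends to $(p-1)\chi$. Thus $b=1$ is the only maximizer. Keeping $b=1$ as $t$ increases gives

$$
\Phi(t)-\Phi(0)\ge\tfrac12\big(F_0''(1)-1\big)t+o(t),
$$

which is positive for small $t$.

(b) Let $\Psi_0(\boldsymbol v)=\max_{\boldsymbol g}[\boldsymbol v\cdot\boldsymbol g+d^{-1}\sum_{\{\mu,\mu'\}}g_\mu g_{\mu'}]$. With $a=\alpha T$,

$$
-\tfrac12|a-1|\le(\Psi-\Psi_0)/N\le\tfrac12|a-1|+T\ln2 .
$$

At $\boldsymbol v=\boldsymbol f$ the maximum is attained by $\boldsymbol g=\boldsymbol f$. Indeed, flipping $j$ pixels costs $2j$ in the first term and gains at most $2j$ in the second. Flipping any set of isolated pixels leaves the value unchanged. Taking $g_\mu=\mathrm{sgn}\,W_\mu$ on isolated pixels and $g_\mu=f_\mu$ elsewhere gives the lower bound in

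$$
\iota\tau\sqrt{2/\pi}\le\frac{\mathbb E\Psi_0(\boldsymbol f+\tau\boldsymbol W)-\Psi_0(\boldsymbol f)}N\le\tau\sqrt{2/\pi}.
$$

The upper bound is the Lipschitz property. At $t=2\iota^2/\pi$ we obtain

$$
\Phi_N(t)-\Phi_N(0)\ge\iota^2/\pi-\sigma_0-T-|a-1|>0 .\qquad\square
$$

Case (a) covers the hosts of Ref. 4 with large $\alpha_0$. For fixed $d$, case (b) covers hosts drawn from $P_2$ or $P_{\rm nn}$ with any finite $\alpha_0$. To see this, choose $N/(d^2+1)$ disjoint closed neighborhoods. Each has an isolated center with conditional probability at least $(1+e^{2\alpha_0})^{-d-1}$, given the others. Both cases persist under small changes of $\alpha,\sigma,\sigma_0$.

The floor need not be small. Take $p=1$, $\alpha=\sigma^{-2}$, and $\sigma=\sigma_0\to0$. Then $b=1$, and the limiting potential is strictly concave in $\tau=\sqrt t$. Its maximizer solves

$$
\tau=\sqrt{2/\pi}\,\big(\nu_-+\nu_+e^{-2/\tau^2}\big).
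$$

For an unbiased host the floor is $\tau^2/4\approx0.040$. By Theorem 1, the same host has no floor under $P_2$, or if the image prior is omitted.

## 6. REPLICA SYMMETRY BREAKING

### 6.1 Two consequences of replica symmetry

If Eq. (3) fails, then along some subsequence

$$
\mathbb E\big\langle(q_{12}-\langle q_{12}\rangle)^2\big\rangle\to0 .\tag{11}
$$

We derive opposing bounds on $\mathbb E\langle V\rangle$ from this assumption. The first plays the role of the negative-entropy test for RS solutions [15], but it does not require the free energy. Both use the cavity method [16] and are proved in Appendix C.

For a measurable $\zeta:\mathbb R\to[0,1]$ with $z=\mathbb E\zeta(W)>0$, let $\zeta_\mu=\zeta(\eta_\mu)$ and $S=\sum_\mu\zeta_\mu$. We say that the image is *frozen on $\zeta$* if typically

$$
\sum_\mu\zeta_\mu(g^1_\mu-g^2_\mu)^2\le TS .\tag{12}
$$

**Proposition 1.** *If the image is frozen on $\zeta$ and $\beta\le cz$, then along any subsequence satisfying Eq. (11),*

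$$
\limsup\mathbb E\langle V\rangle\le C\big(T\sqrt{\beta/z}\big)^{3/2}.
$$

**Proposition 2.** *For any prior, along any subsequence satisfying Eq. (11),*

$$
\mathbb E\,\bar\varepsilon(1-\bar\varepsilon)\le C\Big(1+\frac{1+\sigma_0}{T\sqrt\beta}\Big)\mathbb E\langle V\rangle+o(1).
$$

Suppose that both propositions apply, that $T\sqrt\beta\le1$, and that Eq. (6) holds. Then $\mathrm{BER}\le4\,\mathbb E\bar\varepsilon(1-\bar\varepsilon)+o(1)$ by Eq. (2). Along the subsequence, therefore,

$$
\limsup\mathrm{BER}\le C(1+\sigma_0)\,z^{-3/4}\,\sigma\,\beta^{1/4}.\tag{13}
$$

### 6.2 General image priors

**Theorem 4.** *For each $\Lambda$ and $\sigma,\sigma_0>0$ there is a constant $C_1$ with the following property. For any hosts and any priors with odds bounded by $\Lambda$, if*

$$
\liminf_{N\to\infty}\mathrm{BER}>C_1\beta^{1/4},
$$

*then replica symmetry is broken. In particular, it is broken at every sufficiently small $\beta$ in both cases of Theorem 3.*

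*Proof.* Lemma B2 in Appendix B, with $\delta=T/8$, provides a function $\zeta$ on which the image is frozen for all small $\beta$. This function and the admissible range of $\beta$ depend only on $\Lambda,\sigma,\sigma_0$. For small $\beta$, failure of Eq. (3) would thus give Eq. (13), contradicting the hypothesis if $C_1$ is large. For the remaining $\beta$, we enlarge $C_1$ until the hypothesis is vacuous. The last assertion follows from Theorem 2(c). $\square$

### 6.3 Infinite-range prior

Theorem 1 excludes an error floor for $P_2$, but it leaves room for RSB with a small error rate. The factor $\sigma$ in Eq. (13) shows that this occurs.

**Theorem 5.** *Let the prior be $P_2$, and let $|r(\boldsymbol f)|\to r_0\in(0,1)$. There is $C_2=C_2(r_0)$ such that, if*

$$
\beta\le1/C_2,\qquad \sigma=\sigma_0\le e^{-C_2/\beta},\qquad\alpha\ge C_2\sigma^{-4},
$$

*then replica symmetry is broken, and*

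$$
\liminf_{N\to\infty}\mathrm{BER}\ge H\Big(\frac{2}{(1-r_0)\sqrt\beta}\Big),\qquad H(y)=\mathbb P(W>y).\tag{14}
$$

*Proof.* Appendix D proves Eq. (14) and shows that the image is frozen on $\zeta\equiv1$. If Eq. (3) failed, Eq. (13) would bound the right-hand side of Eq. (14) by $Ce^{-C_2/\beta}$. This is false for large $C_2$. $\square$

Equation (14) also shows that the exponent in Theorem 1 has the correct order in $\beta$.

## 7. CONCLUSION

Whether a low embedding rate protects the message depends on the form of the image prior. The infinite-range prior protects it for all hyperparameters when $r_0<1$, because stability of its self-consistent field keeps the image susceptibility $F''$ below one. Within the family $P_p$, the square is the smallest power with this property. The nearest-neighbor prior does not share it. Conclusions about mismatch drawn from the infinite-range model can therefore fail qualitatively on the lattice. For every prior with bounded odds, an error floor is accompanied by RSB at all small rates.

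Our examples of floors use a strong mismatch, $\alpha\sigma^2\approx1$, and the thresholds in $\beta$ are not numerically explicit. The results do not settle the point $\alpha=3$, $\beta=1$ examined in Ref. 4. It also remains open to determine the number of RSB steps, and whether a fixed small mismatch of the lattice prior can produce a floor.

## Appendix A: Proof of Lemma 1

For independent nonnegative variables $X_\mu$, the inequality $e^{-x}\le1-x+x^2/2$ gives the standard bound

$$
\mathbb P\Big(\sum_\mu X_\mu\le\mathbb E\sum_\mu X_\mu-y\Big)\le\exp\Big[-\frac{y^2}{2\sum_\mu\mathbb EX_\mu^2}\Big].\tag{A1}
$$

Put $\boldsymbol v_0=\boldsymbol f+\sigma_0\boldsymbol\eta$. The posterior of $\boldsymbol x$ is proportional to $e^{X(\boldsymbol x)/T}$, where

$$
X(\boldsymbol x)=\big[\Psi(\boldsymbol v_0+\boldsymbol D)-\boldsymbol v_0\cdot\boldsymbol D\big]-\tfrac12|\boldsymbol D|^2 .
$$

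Fix $\boldsymbol\eta$ and a message with $t=4\varepsilon>0$. The $D_\mu$ are independent and centered, with variance $t$, fourth moment at most $3t^2$, and $\mathbb Ee^{yD_\mu}\le e^{y^2t/2}$.

The bracket is $l_\mu$-Lipschitz in $D_\mu$, where $l_\mu=1+|v_{0\mu}|$, and typically $\sum_\mu l_\mu^2\le C(1+\sigma_0^2)N$. By symmetrization with an independent copy $D'_\mu$, its $\mu$th martingale difference has conditional moment generating function at most

$$
\mathbb E\cosh\big(yl_\mu(D_\mu-D_\mu')\big)\le e^{y^2l_\mu^2t}.
$$

Combining the resulting tail bound with Eq. (A1) for $|\boldsymbol D|^2$, we obtain

$$
\mathbb P_\xi(X-\mathbb E_\xi X\ge y)\le2\exp\Big[-\frac{y^2}{C(1+\sigma_0^2)N\varepsilon}\Big].
$$

There are at most $e^{K\varepsilon\ln(e/\varepsilon)}$ messages with a given $\varepsilon$. Choose $y$ so that the exponent equals $-K\varepsilon\ln(e/\varepsilon)-2\ln K$. A union bound shows that typically, for all $\boldsymbol x$,

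$$
X(\boldsymbol x)\le\mathbb E_\xi X(\boldsymbol x)+CN\varepsilon\sqrt{(1+\sigma_0^2)\beta\ln(e/\varepsilon)}+o(N).\tag{A2}
$$

The quantity $\mathbb E_\xi X=\mathbb E_\xi\Psi(\boldsymbol v_0+\boldsymbol D)-Nt/2$ depends on $\boldsymbol x$ only through $\varepsilon$, and it is $\sigma_0\sqrt N$-Lipschitz in $\boldsymbol\eta$. By Gaussian concentration, all its $K+1$ values are typically within $o(N)$ of their means. Since $|\partial_\mu^3\Psi|\le C/T^2$, replacing the $\xi_k^\mu$ one at a time by Gaussians changes each mean by $O(N/\sqrt K)$. Thus $\mathbb E_\xi X=N\Phi_N(4\varepsilon)+o(N)$ uniformly.

Now fix one message whose $4\varepsilon$ is within $4/K$ of a maximizer of $\Phi_N$. The martingale bound and Chebyshev's inequality for $|\boldsymbol D|^2$ show that typically it has $X=N\max\Phi_N+o(N)$. Comparing with this message and using Eq. (A2), we find that the messages violating Lemma 1 have total posterior mass at most $(K+1)e^{-N\delta/2T}$. $\square$

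## Appendix B: Frozen pixels and proof of Theorem 2(a)

We write $\boldsymbol\Delta=\boldsymbol D(\boldsymbol x^1)-\boldsymbol D(\boldsymbol x^2)$ and $\boldsymbol\Gamma=\boldsymbol g^1-\boldsymbol g^2$, so that $\boldsymbol u^1-\boldsymbol u^2=\boldsymbol\Delta-\boldsymbol\Gamma$. Note that $S/N\to z$. The first lemma is a one-sided restricted isometry estimate in the sense of Ref. 17.

**Lemma B1.** *With $\lambda=C\sqrt{\beta/z}$, typically all pairs of messages satisfy*

$$
S^{-1}\sum_\mu\zeta_\mu\Delta_\mu^2\ge2V-\lambda V^{4/3}.
$$

*Proof.* Condition on $\boldsymbol\eta$ with $S\ge zN/2$. The vector $\boldsymbol x^1-\boldsymbol x^2$ has $j=KV/2$ nonzero entries, and there are at most $(2eK/j)^j$ such vectors. For each of them, $\mathbb E\Delta_\mu^2=2V$ and $\mathbb E\Delta_\mu^4\le12V^2$. By Eq. (A1),

$$
\mathbb P\Big(\sum_\mu\zeta_\mu\Delta_\mu^2\le2V(1-y)S\Big)\le e^{-y^2S/6}.
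$$

Take $y^2=12j\ln(2eK/j)/S$, which is at most $C(\beta/z)V^{2/3}$. The total failure probability is at most $\sum_{j=1}^K(2eK/j)^{-j}\to0$. $\square$

The second lemma says that pixels hit by a large positive noise value are almost all restored as $+1$.

**Lemma B2.** *Let the prior have bounded odds, and let $\delta>0$. There are $L$ and $\beta_2>0$, depending only on $\delta,\Lambda,\sigma,\sigma_0$, such that for $\zeta(\eta)=\min\{1,(\eta-L)_+\}$ and $\beta\le\beta_2$, typically $\sum_\mu\zeta_\mu\Gamma_\mu^2\le8\delta S$.*

*Proof.* Choose $L>0$ so that both $16/(\sigma_0L)^2$ and $e^{\Lambda-(\sigma_0L-2)/T}$ are at most $\delta/4$. Call $\mu$ *bad* for $\boldsymbol x$ if $D_\mu(\boldsymbol x)<-\sigma_0L/2$. By Chebyshev's inequality, this has probability at most $\delta/4$. By Hoeffding's inequality, the $\zeta$-weight of the bad pixels exceeds $\delta S/2$ with probability at most $e^{-\delta^2S/8}$. For $\beta\le\delta^2z/8$, a union bound excludes this for all $2^K$ messages.

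If $\zeta_\mu>0$ and $\mu$ is not bad, then $v_\mu\ge\sigma_0L/2-1$. Given $\boldsymbol x$ and all other pixels, the posterior probability of $g_\mu=-1$ is then at most $e^{\Lambda-2v_\mu/T}\le\delta/4$. Revealing these pixels in turn and applying Azuma's inequality, we find that typically the pixels with $g_\mu=-1$ have $\zeta$-weight at most $\delta S$. Applying this to both samples proves the lemma. $\square$

*Proof of Theorem 2(a).* Take $\zeta$ from Lemma B2, and put $h_\mu=\eta_\mu\zeta(\eta_\mu)-\zeta'(\eta_\mu)$, so that $\mathbb Eh_\mu^2\le4$. Gaussian integration by parts gives

$$
-\mathbb E\,h_\mu\langle D_\mu\rangle=\frac{\sigma_0}{2T}\mathbb E\,\zeta_\mu\langle\Delta_\mu(\Delta_\mu-\Gamma_\mu)\rangle\ge\frac{\sigma_0}{4T}\mathbb E\,\zeta_\mu\langle\Delta_\mu^2-\Gamma_\mu^2\rangle .
$$

The sum over $\mu$ of the left-hand side is at most $2K^{-1/2}\sum_k\mathbb E|\boldsymbol h\cdot\boldsymbol\xi_k|\le4\sqrt{KN}$. If $\lambda\le1/2$, Lemma B1 gives $\sum_\mu\zeta_\mu\Delta_\mu^2\ge VS$. Together with Lemma B2, this yields, for small $\beta$,

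$$
\limsup_N\mathbb E\langle V\rangle\le8\delta+\frac{16T\sqrt\beta}{\sigma_0z}.
$$

Let $\beta\to0$ and then $\delta\to0$. $\square$

## Appendix C: Proofs of Propositions 1 and 2

We begin with two preliminary facts. Let $\Sigma$ be the posterior covariance matrix of $\boldsymbol x$. The posterior variance of $q_{12}$ equals $K^{-2}(\|\Sigma\|_F^2+2\langle\boldsymbol x\rangle^\top\Sigma\langle\boldsymbol x\rangle)$. Both $\langle(m_1-m_2)^2\rangle$ and $\langle(q_{13}-q_{23})^2\rangle$ are at most $2\|\Sigma\|_F/K$. Since the message bits are exchangeable, Eq. (11) implies

$$
\mathbb E\,\mathrm{Cov}(e_1,e_2)^2\to0,\qquad\mathbb E\big\langle(m_1-m_2)^2+(q_{13}-q_{23})^2\big\rangle\to0,\tag{C1}
$$

where the covariance is taken in the posterior.

Next, let $\langle\cdot\rangle_{(\mu)}$ be the posterior with the factor $e^{-u_\mu^2/2T}$ removed. This factor decreases with $|u_\mu|$, so Chebyshev's association inequality gives $\langle|u_\mu|^n\rangle\le\langle|u_\mu|^n\rangle_{(\mu)}$. The latter measure is independent of $\eta_\mu$ and $(\xi_k^\mu)_k$. Hence, for every $n$,

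$$
\sup_{N,\mu}\mathbb E\langle|u_\mu|^n\rangle<\infty .\tag{C2}
$$

The same proof applies to the posterior conditioned on $e_1=0$. It also allows a supremum, inside $\mathbb E$, over the value of one entry $\xi_k^\mu\in[-1,1]$, since this changes $u_\mu$ by at most $4$.

*Proof of Proposition 1.* Put

$$
\theta=\frac V{T+V},\qquad\phi_\mu=(1-\theta)(\Delta_\mu+\theta\Gamma_\mu).
$$

For a uniform sign $\xi$, we have the approximate integration-by-parts formula $|\mathbb E\xi\psi(\xi)-\mathbb E\psi'(\xi)|\le\sup_{[-1,1]}|\psi''|$, as used in Ref. 18. We apply it to each term of

$$
\mathbb E\zeta_\mu\langle\Delta_\mu\phi_\mu\rangle=\frac1{\sqrt K}\sum_k\mathbb E\,\zeta_\mu\xi_k^\mu\big\langle(x_k^2-x_k^1)\phi_\mu\big\rangle .
$$

Since $\partial u_\mu^a/\partial\xi_k^\mu=(1-x_k^a)/\sqrt K$, the second derivative of the last average is $O(K^{-1})\langle(1+|u_\mu|)^3\rangle$. By Eq. (C2), uniformly in $\mu$,

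$$
\mathbb E\zeta_\mu\langle\Delta_\mu\phi_\mu\rangle=\mathbb E\zeta_\mu\Big\langle2V(1-\theta)-\frac{\phi_\mu}T\big(\omega_1u_\mu^1+\omega_2u_\mu^2-2\omega_3u_\mu^3\big)\Big\rangle+O(K^{-1/2}).
$$

Here the superscripts label replicas, and $\omega_a=m_2-m_1+q_{1a}-q_{2a}$. By Eqs. (C1) and (C2), we may replace $(\omega_1,\omega_2,\omega_3)$ by $(V,-V,0)$ at a cost $o(1)$. We chose $\phi_\mu$ so that

$$
\phi_\mu\Big[\Delta_\mu+\frac VT(\Delta_\mu-\Gamma_\mu)\Big]=\Delta_\mu^2-\theta^2\Gamma_\mu^2 .
$$

It follows that

$$
\mathbb E\zeta_\mu\langle2V-\Delta_\mu^2\rangle=\mathbb E\zeta_\mu\langle2V\theta-\theta^2\Gamma_\mu^2\rangle+o(1).
$$

We average over $\mu$. Lemma B1 bounds the left-hand side from above. Equation (12) and $T\theta^2\le V\theta$ bound the right-hand side from below. Atypical events contribute $o(1)$, because the left integrand is bounded above and the right one is bounded. With $B=\mathbb E\langle V^{4/3}\rangle$, we obtain

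$$
\mathbb E\Big\langle\frac{V^2}{T+V}\Big\rangle\le\lambda B+o(1).
$$

The Cauchy–Schwarz inequality and $V\le2$ now give

$$
B^2\le\mathbb E\Big\langle\frac{V^2}{T+V}\Big\rangle\,\mathbb E\big\langle V^{2/3}(T+V)\big\rangle\le(\lambda B+o(1))(T\sqrt B+2B).
$$

If $\lambda\le1/4$, every limit point of $B$ satisfies $\sqrt B\le2\lambda T$. Finally, $\mathbb E\langle V\rangle\le B^{3/4}$. $\square$

*Proof of Proposition 2.* Let $\langle\cdot\rangle_0$ be the posterior conditioned on $e_1=e_2=0$. This measure and its residual $\boldsymbol u$ do not depend on $\boldsymbol\xi_1$ or $\boldsymbol\xi_2$. For $\boldsymbol\xi\in\{\pm1\}^N$, define

$$
\boldsymbol y=\frac{2\boldsymbol u}{T\sqrt K},\qquad
\Omega(\boldsymbol\xi)=e^{-2N/(TK)}\langle e^{-\boldsymbol\xi\cdot\boldsymbol y}\rangle_0,\qquad A=\frac{\Omega}{1+\Omega}.
$$

By Eq. (4), we may restrict to the event that $|\boldsymbol y|\le\ell\equiv3U/(T\sqrt\beta)$ for all configurations with $e_1=e_2=0$. This event is also independent of $\boldsymbol\xi_1,\boldsymbol\xi_2$.

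The posterior probability of $e_1=1$ given $e_2=0$ is exactly $A(\boldsymbol\xi_1)$. Therefore

$$
\bar e_1-A(\boldsymbol\xi_1)=\frac{\mathrm{Cov}(e_1,e_2)}{1-\bar e_2}.
$$

The variables $1/(1-\bar e_2)$ are tight. Indeed, they are at most $1+\langle e^{-\boldsymbol\xi_2\cdot\boldsymbol y}\mid e_2=0\rangle$, whose mean over $\boldsymbol\xi_2$ is typically at most $1+e^{\ell^2/2}$. By Eq. (C1) and symmetry,

$$
\bar e_i-A(\boldsymbol\xi_i)\to0\quad\text{in probability},\qquad i=1,2 .\tag{C3}
$$

We use the $L^1$ Poincaré inequality on the discrete cube [19]. For any real function $A$ on $\{\pm1\}^N$ with the uniform measure, it states that

$$
\mathbb E_\xi|A-\mathbb E_\xi A|\le C\,\mathbb E_\xi|\nabla A|,\qquad|\nabla A|^2=\sum_\mu\big(A(\boldsymbol\xi^{(\mu)})-A(\boldsymbol\xi)\big)^2,
$$

where $\boldsymbol\xi^{(\mu)}$ has its $\mu$th sign reversed.

Let $\langle\cdot\rangle_\xi$ be $\langle\cdot\rangle_0$ tilted by $e^{-\boldsymbol\xi\cdot\boldsymbol y}$. Reversing the $\mu$th sign multiplies $\Omega$ by $R=\langle e^{2\xi^\mu y_\mu}\rangle_\xi$. It therefore changes $A$ by at most

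$$
A(1-A)\big(\max(R,R^{-1})-1\big)\le A(1-A)\langle e^{2|y_\mu|}-1\rangle_\xi ,
$$

where Jensen's inequality is used for $R^{-1}$. We have $e^{2|y_\mu|}-1\le2|y_\mu|+2e^{2\ell}y_\mu^2$. With $\Xi=(\sum_\mu y_\mu^4)^{1/2}$, Minkowski's inequality gives

$$
|\nabla A|\le2\ell A(1-A)+2e^{2\ell}A\langle\Xi\rangle_\xi .
$$

At $\boldsymbol\xi=\boldsymbol\xi_1$, the tilted measure is the posterior conditioned on $(e_1,e_2)=(1,0)$. Thus $A\langle\Xi\rangle_{\xi_1}\le\langle\Xi\rangle/(1-\bar e_2)$, where $\Xi$ is evaluated with $x_1$ and $x_2$ reset to $1$. Resetting changes each $u_\mu$ by at most $4/\sqrt K$, so Eq. (C2) gives $\mathbb E\langle\Xi^2\rangle=O(1/N)$. Hence $A\langle\Xi\rangle_{\xi_1}\to0$ in probability. It is bounded by $\ell^2$, so its mean also vanishes.

Combining these estimates with Eq. (C3), we find

$$
\mathbb E(\bar e_1-\bar e_2)^2\le\mathbb E|A(\boldsymbol\xi_1)-A(\boldsymbol\xi_2)|+o(1)\le C\ell\,\mathbb E\bar e_1(1-\bar e_1)+o(1).
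$$

Exchangeability gives $\mathbb E\langle V\rangle=4\,\mathbb E\bar e_1(1-\bar e_1)$ and

$$
\mathbb E\bar\varepsilon(1-\bar\varepsilon)=\mathbb E\bar e_1(1-\bar e_1)+\tfrac12\mathbb E(\bar e_1-\bar e_2)^2+O(1/K).
$$

The proposition follows. $\square$

## Appendix D: Estimates for Theorem 5

We assume $r(\boldsymbol f)\to r_0$ and put $\delta=T/4$. Taking $C_2$ large makes $\beta$ and $\delta$ small in terms of $r_0$. For a fixed $\boldsymbol h\in[-2,2]^N$, Chebyshev's inequality shows that typically

$$
\max_{\boldsymbol x}|\boldsymbol D(\boldsymbol x)\cdot\boldsymbol h|\le2\Big(\sum_k(\boldsymbol\xi_k\cdot\boldsymbol h)^2\Big)^{1/2}\le C\sqrt\beta N .\tag{D1}
$$

We first show that typically $r(\boldsymbol g)>1-\delta$. By Eq. (4), the configurations with $|r(\boldsymbol g)|\le1-\delta$ have total weight, relative to $(\boldsymbol x,\boldsymbol g)=(\boldsymbol 1,\boldsymbol 1)$, at most

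$$
4^N\exp\Big[N\Big(\frac{U^2}{2T}-\frac{\alpha\delta}2\Big)\Big].
$$

This is exponentially small because $\alpha\delta\ge C_2/(4T)$. If $r(\boldsymbol g)<-1+\delta$, then Eqs. (4) and (D1) give

$$
\boldsymbol v\cdot\boldsymbol g\le-\boldsymbol v\cdot\boldsymbol 1+|\boldsymbol v|\,|\boldsymbol g+\boldsymbol 1|\le-N\big(r_0-C\sqrt\beta-C\sqrt\delta-o(1)\big)\le-\tfrac12r_0N .
$$

The weight of such a configuration is at most $e^{-r_0N/T}$ times that of $(\boldsymbol x,-\boldsymbol g)$. This proves the claim. Two samples then typically differ in fewer than $\delta N$ pixels, which is Eq. (12) for $\zeta\equiv1$.

Both comparisons remain valid for the posterior conditioned on $e_1=0$. Let $\bar{\boldsymbol u}$ be the mean residual under this conditioned measure. It is independent of $\boldsymbol\xi_1$. From

$$
\boldsymbol u=(\boldsymbol f-\boldsymbol 1)+(\boldsymbol 1-\boldsymbol g)+\sigma_0\boldsymbol\eta+\boldsymbol D
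$$

and Eq. (D1), we obtain, typically,

$$
\bar{\boldsymbol u}\cdot(\boldsymbol f-\boldsymbol 1)\ge N\big[2(1-r_0)-2\delta-C\sqrt\beta-o(1)\big]\ge(1-r_0)N .
$$

Hence $|\bar{\boldsymbol u}|\ge(1-r_0)\sqrt N/2$. By Jensen's inequality,

$$
\ln\frac{\bar e_1}{1-\bar e_1}\ge-\frac2{T\sqrt K}\Big(\boldsymbol\xi_1\cdot\bar{\boldsymbol u}+\frac N{\sqrt K}\Big).
$$

The first bit is therefore decoded incorrectly whenever $\boldsymbol\xi_1\cdot\bar{\boldsymbol u}<-N/\sqrt K$. By Eq. (C2), $\sum_\mu\bar u_\mu^4/|\bar{\boldsymbol u}|^4\to0$ in probability. Lyapunov's central limit theorem, applied conditionally on $\bar{\boldsymbol u}$, shows that $\boldsymbol\xi_1\cdot\bar{\boldsymbol u}/|\bar{\boldsymbol u}|$ is asymptotically standard Gaussian. This gives Eq. (14). $\square$
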